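# The Cost of Display Rules in Translations from Labeled Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much display rules contribute to the length of proofs. First, we consider any display calculus whose display rules only re-root the sequent, and whose finitely many other rules are closed under substitution and have each structure variable exactly once in the conclusion. We show that every tree-like derivation of a formula with $n$ non-display inferences can be rearranged into one with $O(n)$ inferences in all. This fails for cut-free dag-like derivations, where we prove a lower bound of $n^{2-\epsilon}$. Turning to tense logics, we translate labeled $\mathsf{Kt}$ derivations of length $n$ into display derivations of length at most $6n$. The worst-case cost becomes $\Theta(n\log n)$ if associativity and commutativity of the comma are explicit rules. For finite extensions with path axioms, the cut-free translation costs $2^{O(n)}$, and for one such extension $2^{\Omega(n)}$ is necessary.

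## 1 Introduction

A basic measure of a translation between proof calculi is how much longer it makes a proof. The display calculus [3] and the labeled calculus make a good test case, because they differ in how a rule gains access to a formula. A labeled rule acts at any label. A rule of a display calculus acts only at the top level, and *display rules* must first bring the formula there.

Ciabattoni, Lyon, Ramanayake and Tiu [6] compared the two formalisms for the minimal tense logic $\mathsf{Kt}$ and its extensions. They represent a class of display equivalent sequents by one labeled polytree, so that display inferences vanish on the way to the labeled calculus. They suggest that display rules, like exchange, might be regarded as a property of sequents. We ask for the quantitative content of this suggestion: *how many display inferences have to be put back?*

We use the following terminology.

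- **Proper inference:** an inference, possibly without premises, that is not a display inference.
- **Length:** the total number of inferences in a derivation.
- **Dag-like derivation:** one in which a sequent may be a premise of several inferences. All other derivations in this paper are trees.

Translations from deep nested and labeled proofs to display proofs appear in [6, 9]; see [16] for a survey. The closest work on their size is by Lyon [15], who translates *strict* labeled proofs into Kracht's display calculi [14] with a polynomial increase in the number of sequents. For $\mathsf{Kt}$, the direct method displays each principal formula in turn and is quadratic, since each of $n$ inferences may be far from the previous one. It is not evident that reordering helps. Postponing an inference past a branching rule duplicates it, and contraction duplicates whole regions in which work remains to be done.

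We show that linearly many display inferences nevertheless suffice (Theorem 4.2). The result holds for every calculus satisfying Definition 3.2, which permits contraction, weakening and cut but requires none of them. No proper rule is used more often than before.

The proof follows a structural connective upward until it is consumed, or is duplicated with two copies that are both needed later. There are only linearly many such stretches, and in an optimal derivation the connective is crossed boundedly often in each. The cut-and-paste step is in the tradition of Hennie's crossing sequences [11]. Reordering arguments with linear overhead are known for string grammars (Gladkij's connectivity theorem, see [5]) and for encodings of graph grammar derivations [18]. Those settings have neither branching nor copying of unbounded structures.

The paper is organized as follows. Section 2 recalls the calculi for tense logics, and Section 3 presents display sequents as pointed trees. Section 4 proves the linear bound and its failure for dags. Section 5 determines the cost of translating labeled proofs, and Section 6 concludes. The table summarizes the results for derivations of formulae.

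| Input of length $n$ | Output | Worst-case length |
|---|---|---|
| Finite display calculus, counting proper inferences only | Same calculus | $O(n)$ (Cor. 4.3) |
| Cut-free dag-like $\mathsf{SKT}$, counting proper inferences only | Cut-free dag-like $\mathsf{SKT}$ | $\ge n^{2-\epsilon}$ infinitely often (Thm. 4.5) |
| $\mathsf{G3Kt}$ | $\mathsf{SKT}$ | $\le 6n$ (Thm. 5.1) |
| $\mathsf{G3Kt}$ | $\mathsf{SKT}$ with explicit comma rules | $\Theta(n\log n)$ (Thm. 5.2) |
| $\mathsf{G3Kt}+\mathit{LabSt}(P)$, $P$ finite | Cut-free $\mathsf{SKT}+\mathit{NestSt}(P)$ | $2^{O(n)}$, and $2^{\Omega(n)}$ for some $P$ (Thms. 5.4, 5.6) |

## 2 Calculi for Tense Logics

Formulae are built from literals $p,\overline p$ with $\wedge,\vee,\Box,\Diamond,\blacksquare,\blacklozenge$, and $\overline A$ is the De Morgan dual of $A$. We write $\langle?\rangle$ for either diamond. A *path axiom* has the form $\Pi A\to\langle?\rangle A$ with $\Pi\in\{\Diamond,\blacklozenge\}^*$. The string $\Pi^{-1}$ is obtained by reversing $\Pi$ and interchanging the two diamonds, and the *inverse* of the axiom is $\Pi^{-1}A\to\langle?\rangle^{-1}A$. We read derivations upward, from conclusion to premises.

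### 2.1 Shallow Nested (Display) Calculi

Nested sequents are given by $X::=\varepsilon\mid A\mid X,X\mid\circ\{X\}\mid\bullet\{X\}$. The comma is associative and commutative, with unit $\varepsilon$. A sequent is interpreted as a formula by reading the comma, $\circ$ and $\bullet$ as $\vee$, $\Box$ and $\blacksquare$.

**Definition 2.1 (The Calculus $\mathsf{SKT}$ [9]).** The display rules are

$$\frac{X,\circ\{Y\}}{\bullet\{X\},Y}\,(\mathsf{rf})\qquad\frac{X,\bullet\{Y\}}{\circ\{X\},Y}\,(\mathsf{rp})$$

The proper rules are those below, together with $(\blacksquare)$ and $(\blacklozenge)$, which have $\bullet$ in place of $\circ$.

$$\frac{}{X,p,\overline p}\,(\mathsf{id})\qquad\frac{X,A,B}{X,A\vee B}\,(\vee)\qquad\frac{X,A\qquad X,B}{X,A\wedge B}\,(\wedge)\qquad\frac{X,Y,Y}{X,Y}\,(\mathsf c)\qquad\frac{X}{X,Y}\,(\mathsf w)$$

$$\frac{X,\circ\{A\}}{X,\Box A}\,(\Box)\qquad\frac{X,\circ\{Y,A\},\Diamond A}{X,\circ\{Y\},\Diamond A}\,(\Diamond)$$

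The rule $(\mathsf{cut})$ infers $X,Y$ from $X,A$ and $\overline A,Y$. It is present only where stated. For a set $P$ of path axioms, $\mathit{NestSt}(P)$ contains the rule

$$\frac{X,\star\{Y\}}{X,\star_1\{\cdots\star_m\{Y\}\cdots\}}\,(\mathsf{Path})$$

for each axiom $\langle?\rangle_1\cdots\langle?\rangle_mA\to\langle?\rangle A$ in $P$. Here $\circ$ corresponds to $\Diamond$ and $\bullet$ to $\blacklozenge$.

### 2.2 Labeled Calculi

A labeled sequent $\Lambda$ consists of a set of atoms $Rxy$ and a multiset of labeled formulae $x:A$. We regard it as a directed graph with formulae at its vertices. A *walk* may repeat vertices and follow edges in either direction. Its *string* has a $\Diamond$ for each forward step and a $\blacklozenge$ for each backward step.

**Definition 2.2 (The Calculus $\mathsf{G3Kt}$ [6]).** The calculus has the rules $(\mathsf{id})$, $(\vee)$ and $(\wedge)$ at any one label, and the rules

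$$\frac{\Lambda,Rxy,y:A}{\Lambda,x:\Box A}\,(\Box),\ y\text{ fresh}\qquad\frac{\Lambda,Rxy,x:\Diamond A,y:A}{\Lambda,Rxy,x:\Diamond A}\,(\Diamond)$$

The rules $(\blacksquare)$ and $(\blacklozenge)$ have $Ryx$ in place of $Rxy$.

The set $\mathit{LabSt}(P)$ has one structural rule for each $\Pi A\to\langle?\rangle A$ in $P$. If the conclusion has a walk from $x$ to $y$ with string $\Pi$, the premise adds $Rxy$ (for $\Diamond$) or $Ryx$ (for $\blacklozenge$).

A *polytree* is a directed graph whose underlying graph is a tree. We use two facts from [6]. Every sequent in a $\mathsf{G3Kt}$ derivation of $x:A$ is a polytree. Moreover, a nested sequent is a polytree with a chosen root, where $\circ$ is an edge pointing away from the root and $\bullet$ an edge pointing toward it. The display rules move the root along one edge.

## 3 Display Sequents and Pointed Trees

We now isolate the properties of $\mathsf{SKT}$ on which our bound depends. The view of display sequents as trees is familiar from [6] and from proof nets [17].

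**Definition 3.1 (Pointed Tree).** A *pointed tree* is a finite tree whose nodes are alternately *places* and *links*, with one distinguished place, the *head*. Places carry formulae, possibly signed, and structural constants. A link has a kind and at least two *ports*, each attached to one place. Removing a link leaves one *side* for each port. The sides that do not contain the head are *beyond* the link. The *depth* of the tree is the greatest number of links on a path from the head.

A calculus may impose well-formedness conditions on which ports, formulae and constants can meet at a single place.

**Definition 3.2 (Display Calculus).** In a *display calculus*, sequents are pointed trees. A *display inference* moves the head from one port of a link to another, and is said to *cross* that link. All such moves are allowed.

A *proper rule* is given by pointed trees for its conclusion and premises, whose places may also carry structure variables. An instance fixes the formulae shown in the rule and substitutes for each variable a tree hanging from its place. We require:

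- **(L)** Each structure variable of a rule occurs exactly once in its conclusion.
- **(S)** Every well-formed substitution for the structure variables is allowed.

The calculus is *finite* if it has finitely many kinds of links and finitely many proper rules.

A variable may occur any number of times in the premises.

**Example 3.3.** In $\mathsf{SKT}$, the places are the vertices of the polytree and the links are its edges. Conditions (L) and (S) hold, also with $(\mathsf{cut})$ and with the structural rules for path axioms or for the general path axioms of [6].

**Example 3.4.** Consider a two-sided calculus whose display rules are the residuation and Galois rules for its structural connectives (cf. [8, 10]). A connective of arity $m\ge1$ and its residuals form one kind of link with $m+1$ ports. The places are the argument positions and the turnstile, which is the head. One crossing takes at most two residuation steps. Conditions (L) and (S) are Belnap's non-proliferation and substitution conditions, together with the requirement that no structure variable disappears from the conclusion. A postulate that changes the tree, such as the cancellation of a double structural negation, counts as a proper rule here.

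**Definition 3.5 (Active, New, Used and Inert Links).** In a proper inference, the links shown in the conclusion of the rule are *active*, and those shown in its premises are *new*. Every other link of a premise lies in a substituted tree and, by (L), is a *copy* of exactly one link of the conclusion. In a display inference, each link of the premise is the copy of the same link of the conclusion.

The *descendants* of a link occurrence are itself, its copies, their copies, and so on. The occurrence is *used* if some descendant is active. It is *inert* if no descendant is active or crossed.

Unless an inference crosses a link $e$, every copy of $e$ has the same trees beyond it as $e$.

## 4 Counting Display Inferences

### 4.1 Tree-Like Derivations

It is convenient to be able to forget part of a sequent. To *erase* a link is to delete everything beyond it. What remains is a *stub*, which may occur in substituted trees but can be neither active nor crossed. An *erasure* is an auxiliary inference whose premise arises from its conclusion by erasing a link.

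**Lemma 4.1.**

1. *If a sequent without stubs has a derivation with erasures, then it has an ordinary derivation with the same number of display inferences and the same number of applications of each proper rule.*
2. *If $e$ is an inert link of the end sequent of a derivation, then erasing all descendants of $e$ gives a derivation.*

*Proof.* (1) A *completion* of a sequent replaces each stub by a link with stub-free trees beyond it. We prove the claim for all completions of the end sequent, by induction on the derivation. For an erasure, a completion of the conclusion is also a completion of the premise. Display inferences carry over directly. In a proper inference all stubs lie in substituted trees. By (L), a completion of the conclusion determines a new substitution. By (S) this gives an instance of the rule, and its premises are completions of the old premises.

(2) No descendant of $e$ is crossed, so display inferences remain correct. None is active, so in a proper inference only the substituted trees change. Each changes in the same way at all its occurrences. ∎

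**Theorem 4.2.** *Let $\mathcal D$ be a tree-like derivation of a sequent $S$ of depth $d$, in a display calculus whose links have at most $k$ ports. Let $a$ and $b$ be the total numbers of active and new links in $\mathcal D$. Then $\mathcal D$ can be effectively transformed into a derivation of $S$ that uses no proper rule more often than $\mathcal D$ and has at most*

$$d+b+2ka$$

*display inferences.*

*Proof.* Consider the derivations of $S$ that use no proper rule more often than $\mathcal D$. Choose $\mathcal E$ among them with the fewest proper inferences and, subject to that, the fewest display inferences. Then $\mathcal E$ has at most $a$ active and $b$ new links.

A *run* is a maximal sequence of consecutive display inferences. It starts at the end sequent or at a premise of a proper inference. By minimality, every run of $\mathcal E$ follows a shortest path, and so crosses each link at most once.

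**Claim 1.** *An unused copy in a premise of a proper inference of $\mathcal E$ is inert.*

Suppose that such a copy has a crossed descendant, and take an uppermost crossing of one of its descendants. The run containing this crossing starts at a premise $T$ of a proper inference $\iota$, whose conclusion we call $T_0$. The crossed link descends from a link $e$ of $T$, which is a copy of a link $e_0$ of $T_0$.

The run crosses the link only once, so the crossing enters a side $B$ that is beyond $e$ in $T$. The same tree $B$ is beyond $e_0$ in $T_0$. Immediately after the crossing, the link is inert. By Lemma 4.1(2), the inferences above the crossing therefore derive the sequent consisting of $B$ and a stub.

Now derive $T_0$ differently: move the head across $e_0$ into $B$, erase $e_0$, and continue with those inferences. This omits $\iota$ and adds no proper inference. By Lemma 4.1(1), it contradicts the choice of $\mathcal E$, proving Claim 1.

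Consequently, an unused link can be crossed only in the run starting at the end sequent, or in the run starting at the premise where the link is new. There are at most $d+b$ such crossings.

We turn to the used links. A *life* is a maximal sequence $e_0,\dots,e_m$ of used link occurrences in which each $e_{i+1}$ is the only used copy of $e_i$, counting copies in all premises. The lives partition the used occurrences. The last member of a life is either active, or has at least two used copies, each of which begins a life. Thus the lives form a forest with at most $a$ leaves, in which every inner node has at least two children. So there are at most $2a$ lives. A display inference makes exactly one copy of each link, so every crossing of a used link occurs within a life.

**Claim 2.** *The link of a life is crossed at most $k$ times during that life.*

Let the life $e_0,\dots,e_m$ pass through the sequents $S_0,\dots,S_m$, and suppose that it contains $c>k$ crossings. For $i<m$, every copy of $e_i$ other than $e_{i+1}$ is unused, and hence inert by Claim 1. By Lemma 4.1(2), we may erase each such copy as soon as it appears.

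The crossings divide the inferences from $S_0$ to $S_m$ into blocks $\beta_0,\dots,\beta_c$. We include in each block its erasures and the derivations of its side premises. Throughout a block the head stays on the side at one port of the link, which we call the port of the block.

Within a block, the other sides are passed on unchanged, and all further copies of them are erased at once. By (L) and (S), we may replace these sides by any other well-formed sides. The block remains correct, and its effect on its own side is the same.

Every block except $\beta_0$ begins with the head at its port, and every block except $\beta_c$ ends with the head at its port. We may therefore reorder the blocks, provided that $\beta_0$ stays first, $\beta_c$ stays last, and blocks with the same port keep their relative order. Each side undergoes the same sequence of changes, so the new order again leads from $S_0$ to $S_m$. A crossing is needed only between consecutive blocks with different ports.

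If $\beta_0$ and $\beta_c$ have different ports, group the blocks by port. This needs at most $k-1$ crossings. If they have the same port, perform $\beta_0$, then the blocks of the other ports grouped by port, and then the remaining blocks. This needs at most $k$ crossings. All other inferences are retained, so Lemma 4.1(1) again contradicts the choice of $\mathcal E$, proving Claim 2.

Used links are thus crossed at most $2ka$ times, which gives the bound. For effectiveness, note that we appealed to minimality only through three explicit transformations: shortening a run, and those of the two claims. Each decreases the pair (proper inferences, display inferences) lexicographically. It suffices to apply them to $\mathcal D$ until none applies. ∎

**Corollary 4.3.** *In a finite display calculus, a tree-like derivation of a sequent of depth $d$ with $n$ proper inferences can be effectively transformed into one of length $O(n+d)$. A cut-free derivation remains cut-free.*

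*Proof.* Each rule has a bounded number of active and new links. ∎

### 4.2 Dag-Like Derivations

Sharing can make many branches end in the same few active links, so the count of lives does not survive. We show that the theorem itself fails. The proof extracts a monotone circuit from a modal derivation, an idea used by Hrubeš [12]. In our version the number of gates is bounded by the number of crossings at one level of the polytree.

Fix $r\ge2$ and a prime $q$. Take a variable $p_i$ for each $i\in\mathbb F_q^2$, and let $\Gamma$ range over the graphs of the $q^r$ polynomials over $\mathbb F_q$ of degree less than $r$. Andreev's function [2] is

$$f=\bigvee_\Gamma\bigwedge_{i\in\Gamma}p_i .$$

The next lemma is a standard application of the approximation method [1, 4, 13]. We include the proof because we need unbounded fan-in and the exact exponent.

**Lemma 4.4.** *Let $s=\lceil r\log_2q\rceil$. For fixed $r$ and large $q$, every circuit for $f$ made of $\wedge$ and $\vee$ gates of unbounded fan-in has at least $q^r/s^r$ gates.*

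*Proof.* All normal forms below are monotone. Given a CNF $C$ with clauses of at most $s$ variables, branch repeatedly on which variable of a not yet satisfied clause is true, stopping at depth $r$. This gives a DNF $D\le C$ with terms of fewer than $r$ variables. Any assignment satisfying $C$ but not $D$ satisfies one of at most $s^r$ terms of exactly $r$ variables.

Dually, a DNF $D$ with terms of at most $r$ variables gives a CNF $C\ge D$ with clauses of fewer than $s$ variables. Any assignment satisfying $C$ but not $D$ falsifies one of at most $r^s$ clauses of exactly $s$ variables. In either case we say that the conversion *errs* on such an assignment.

Assign a pair $D\le C$ to each node of the circuit. At an input, both are the variable. At an $\wedge$ gate, conjoin the incoming CNFs and convert. At an $\vee$ gate, disjoin the incoming DNFs and convert. By induction, if no $\wedge$ conversion errs on an assignment, then every true gate has a true DNF. If no $\vee$ conversion errs, then every false gate has a false CNF.

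Suppose that there are fewer than $q^r/s^r$ gates. Any $r$ points lie on at most one graph, so each $\wedge$ conversion errs on the characteristic functions of at most $s^r$ graphs. Some graph causes no error, and hence the output DNF has a term.

Now make each variable false independently with probability $1/(2r)$. That term, and so the output CNF, is true with probability greater than $1/2$. However, each $\vee$ conversion errs with probability at most $2^{-s}\le q^{-r}$, and $f$ is true with probability at most $q^r(1-\frac1{2r})^q=o(1)$. Thus the output CNF is true with probability at most $s^{-r}+o(1)$, a contradiction. ∎

**Theorem 4.5.** *For every $\epsilon>0$ and infinitely many $n$, there is a formula $F$ with the following properties.*

1. *$F$ has a cut-free dag-like $\mathsf{SKT}$ derivation with at most $n$ proper inferences and at most $n$ links in each sequent.*
2. *Every cut-free dag-like $\mathsf{SKT}$ derivation of $F$ has length at least $n^{2-\epsilon}$.*

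Property (1) gives a derivation of length $O(n^2)$, so the exponent 2 cannot be increased.

*Proof.* Put $L=q^{r-1}$ and

$$F=\Big(\bigwedge_\Gamma\bigvee_{i\in\Gamma}\Diamond^L\overline{p_i}\Big)\vee\Box^Lf .$$

(1) Apply $(\vee)$, unfold the boxes, and split $f$ into its terms. Branch on the conjunction over $\Gamma$. In the branch for $\Gamma$, split the disjunction, and then branch on the term of $f$ for $\Gamma$. Two weakenings take each of the $q^{r+1}$ branches to one of the $q^2$ sequents

$$\Diamond^L\overline{p_i},\ \circ\{\cdots\circ\{p_i\}\cdots\}.$$

Each of these is derived once, with $L+1$ proper inferences. So we can take $n=\Theta(q^{r+1})$.

(2) Take a derivation of length $M$. Give $\Diamond^m\overline{p_i}$ and $\Box^mf$ *level* $L-m$, give the subformulae of $f$ level $L$, and give the other subformulae of $F$ level $0$. By upward induction, the vertices of each sequent can be given levels that agree with their formulae and increase by one along each edge. These levels are unique, since every sequent of the derivation contains a formula.

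For $0\le j<L$, call an inference *$j$-special* if it moves the head between levels $j$ and $j+1$, or applies $(\Diamond)$ at level $j$. Fix $j$ for which the number $t$ of special inferences is at most $M/L$. Levels up to $j$ are *low*, and the others are *high*.

Evaluate formulae under Boolean assignments by deleting their modalities. An assignment $x$ with $f(x)=1$ *refutes* a sequent if it falsifies all its low formulae other than $F$ and the $\Box^mf$. An assignment $y$ with $f(y)=0$ *refutes* a sequent if it falsifies all its high formulae. For each sequent $S$ of the derivation we define a monotone function $c_S$ that is $1$ on every such $x$ refuting $S$ and $0$ on every such $y$ refuting $S$. The definition depends on the inference concluding $S$.

- *A special display inference with premise $S'$.* Put $c_S=c_{S'}$.
- *A special $(\Diamond)$ on $\Diamond^{L-j}\overline{p_i}$ with premise $S'$.* Put $c_S=p_i\wedge c_{S'}$. A refuting $x$ satisfies $p_i$ and refutes $S'$. A refuting $y$ falsifies $p_i$ or refutes $S'$.
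- *Any other inference with a low head.* Take the disjunction over the premises. A refuting $x$ refutes some premise. A refuting $y$ refutes all premises, since the only high formula that can be newly introduced is some $\Box^mf$.
- *Any other inference with a high head.* Take the conjunction over the premises. A refuting $x$ refutes all premises, and a refuting $y$ refutes some premise. This covers $(\mathsf{id})$, which no $y$ refutes.

At the end sequent we obtain $c_F=f$. Only special inferences move the head between low and high levels. Hence, if $S$ is the end sequent or the premise of a special inference, $c_S$ is a single disjunction or conjunction of functions belonging to conclusions of special inferences. So $f$ has a circuit of unbounded fan-in with at most $2t+1$ gates.

By Lemma 4.4,

$$M\ge Lt\ge q^{2r-1-o(1)}=n^{2-3/(r+1)-o(1)}.$$

It remains to choose $r$ with $3/(r+1)<\epsilon$. ∎

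## 5 From Labeled to Display Derivations

### 5.1 The Base Calculus

**Theorem 5.1.** *Every $\mathsf{G3Kt}$ derivation of $x:A$ of length $n$ can be effectively translated into an $\mathsf{SKT}$ derivation of $A$ of length at most $6n$.*

*Proof.* All sequents of the derivation are polytrees. Once the head is moved to the label of the principal formula, each inference is an instance of the $\mathsf{SKT}$ rule of the same name. This gives a derivation with $n$ proper inferences, each having at most one active link and one new link. Apply Theorem 4.2 with $d=0$, $k=2$ and $a,b\le n$. ∎

### 5.2 Making Exchange Explicit

We can now test the analogy between display rules and the laws of the comma. Let $\mathsf{SKT}^{\mathrm e}$ be the following variant of $\mathsf{SKT}$.

- Structures are terms built from formulae and $\varepsilon$ with $\circ$, $\bullet$ and a binary comma. No identifications are made, and a sequent is a pair $X,Y$.
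- The display rules are $(\mathsf{rf})$, $(\mathsf{rp})$, the interchange of the two components, and the passage between $(X,Y),Z$ and $X,(Y,Z)$.
- The proper rules of $\mathsf{SKT}$ are read with everything after the context $X$ bracketed as one structure. The premise of $(\mathsf w)$ is $X,\varepsilon$.
- Further proper rules apply the associative, commutative and unit laws, in either direction, at the top of the second component.

A comma is now a link with three cyclically ordered ports. Only a bounded number of interchanges of components is needed per inference, so Corollary 4.3 applies, with or without cut.

**Theorem 5.2.**

1. *Every $\mathsf{G3Kt}$ derivation of $x:A$ of length $n$ can be effectively translated into an $\mathsf{SKT}^{\mathrm e}$ derivation of $\varepsilon,A$ of length $O(n\log n)$.*
2. *For each $n$, some formula has a $\mathsf{G3Kt}$ derivation of length less than $3n$, while each of its tree-like $\mathsf{SKT}^{\mathrm e}$ derivations, even with cut, has $\Omega(n\log n)$ proper inferences.*

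*Proof.* (1) The *items* of a label are its formulae and incident edges. Number them in order of appearance along the branch, so that all numbers are $O(n)$. Fix a prefix-free binary code whose $j$-th word has length $O(1+\log j)$. Represent each label by a tree of commas with $\varepsilon$ at the root and the items at the leaves. As its shape, take the trie of the code words of the current items, with unary nodes suppressed. This tree has diameter $O(\log n)$.

An item can be moved past one comma with a bounded number of proper inferences. To simulate a labeled inference, move the at most two items it needs together and apply the corresponding rule. Then give any new label its $\varepsilon$, and move the boundedly many affected items to their prescribed positions. This takes $O(\log n)$ proper inferences. Corollary 4.3 completes the translation.

(2) We adapt the counting argument of Sleator, Tarjan and Thurston [18] to derivations with cut. For a permutation $\sigma$ of $\{1,\dots,n\}$, let

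$$F_\sigma=(p_1\wedge\dots\wedge p_n)\vee\overline{p_{\sigma(1)}}\vee\dots\vee\overline{p_{\sigma(n)}},$$

with a fixed bracketing. It has a labeled derivation of length $3n-1$. The *skeleton* of a derivation is its ordered tree of rule names. We show that derivations of $F_\sigma$ and $F_\tau$ can have the same skeleton only if $\sigma=\tau$.

Define a formula $C\ast D$ componentwise when $C$ and $D$ have the same main connective. Otherwise let $C\ast D$ be a literal, positive if $C$ and $D$ are variables. Choose these literals so that $\overline C\ast\overline D$ is the complement of $C\ast D$, and so that their variables are otherwise distinct. Then $\overline C\ast\overline D=\overline{C\ast D}$ for all formulae.

In two derivations with the same skeleton, corresponding sequents differ only in their formulae, by upward induction. Combining them position by position with $\ast$ gives a derivation, including at $(\mathsf{id})$ and $(\mathsf{cut})$. Its end formula is

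$$\bigwedge_i(p_i\ast p_i)\ \vee\ \bigvee_j\overline{p_{\sigma(j)}\ast p_{\tau(j)}}.$$

By soundness this is a tautology. Hence every pair $(i,i)$ is among the pairs $(\sigma(j),\tau(j))$, and $\sigma=\tau$.

There are $2^{O(m)}$ skeletons with at most $m$ nodes, so some $F_\sigma$ requires length $\Omega(\log n!)=\Omega(n\log n)$. By Corollary 4.3 it also requires $\Omega(n\log n)$ proper inferences. ∎

### 5.3 Path Axiom Extensions

The translation in [6] first replaces structural rules by *propagation rules*. Such a rule adds $y:B$ to a sequent that contains $x:\langle?\rangle B$ and a suitable walk from $x$ to $y$. The string of the walk must be obtainable from $\langle?\rangle$ by some number $c$ of *replacements*. Each replacement rewrites the consequent diamond of an axiom of $P$, or of its inverse, into the antecedent string. We give such an inference *weight* $c+1$, and all other inferences weight $1$.

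The last stage of that translation invokes cut-elimination. The following lemma avoids it.

**Lemma 5.3.** *Let $P$ be a fixed finite set of path axioms. A derivation of $x:A$ in $\mathsf{G3Kt}$ with propagation rules, of total weight $W$, can be effectively translated into a cut-free $\mathsf{SKT}+\mathit{NestSt}(P)$ derivation of length $O(W)$.*

*Proof.* Propagation does not change the graph, so all sequents are polytrees. By Corollary 4.3, it suffices to simulate a propagation inference with $O(c+1)$ proper inferences. Let its walk be $u_0,\dots,u_m$, where $m=O(c+1)$.

We carry an extra structure $Q_i$ along the walk, attached at $u_i$. Contraction provides $Q_0=\langle?\rangle B$. With the head at $u_{i+1}$, the sequent has the form $X,\star\{Y,Q_i\}$. One contraction and two weakenings lead upward to $X,\star\{Y\},\star\{Q_i\}$, and we put $Q_{i+1}=\star\{Q_i\}$.

In the end we have the original polytree with an extra path attached at $u_m$. The path carries only $\langle?\rangle B$, at its free end, and read from that end it has the string of the walk. Undo the $c$ replacements by $c$ applications of $(\mathsf{Path})$. For an inverse axiom, put the head at the other end of the relevant subpath. A single edge remains. The diamond rule adds $B$ at $u_m$, and a weakening removes the extra edge. ∎

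**Theorem 5.4.** *Let $P$ be a fixed finite set of path axioms. Every $\mathsf{G3Kt}+\mathit{LabSt}(P)$ derivation of $x:A$ of length $n$ can be effectively translated into a cut-free $\mathsf{SKT}+\mathit{NestSt}(P)$ derivation of length $2^{O(n)}$.*

*Proof.* Let $\ell$ bound the lengths of the antecedents in $P$. As in [6], delete the structural inferences and the atoms they add. Each deleted atom is witnessed by a walk along the remaining atoms, obtained by concatenating the witnesses for its antecedent. Reversed walks are justified by the inverse axioms. By induction, the $m$-th atom added on a branch needs at most $1+\ell(\ell+1)^{m-1}\le(\ell+1)^m$ replacements. A diamond inference along a deleted atom thus becomes a propagation inference of weight $2^{O(n)}$, and Lemma 5.3 applies. ∎

We now show that no translation does better in general. A labeled derivation can use a derived edge twice at no extra cost, and we construct edges each of which uses the previous one twice.

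For $0\le c\le8$, let $Z_c=\Diamond^{c+2}\blacklozenge\Diamond^{10-c}$, with the two diamonds interchanged when $c\in\{0,2,4,6\}$. Put $\tau_c=Z_cZ_c^{-1}$. For odd $m$, write

$$[c_0,\dots,c_m]=\tau_{c_0}\Diamond\,\tau_{c_1}\blacklozenge\,\tau_{c_2}\Diamond\cdots\Diamond\,\tau_{c_m}.$$

Let $P_0$ consist of the *start axiom* $[0,8,0,1,2,3]A\to\Diamond A$ and the four *doubling axioms*

$$[i+2,\ i+1,\ i,\ i+3,\ i+2,\ i+1,\ i,\ i+3,\ i+4,\ i+5]A\to\Diamond A,$$

where $i\in\{0,2,4,6\}$ and the entries are reduced modulo 8.

The polytree $G_n$ has a spine $v_{-1},v_0,\dots,v_{2n+3}$, with edges from each even-indexed vertex to its two neighbors. The *color* of $v_{-1}$ is $8$, and that of every other $v_i$ is $i\bmod 8$. From each spine vertex of color $c$ hangs a fresh path with string $Z_c$. The graph $H_n$ extends $G_n$ by the edges $e_j=(v_{2j},v_{2j+3})$ for $0\le j\le n$.

**Lemma 5.5.** *Apart from excursions into the hanging paths, the walks in $H_n$ whose strings are antecedents of $P_0$ are exactly the following:*

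1. *for the start axiom, $v_0,v_{-1},v_0,v_1,v_2,v_3$;*
2. *for the doubling axioms, $v_{i+2},v_{i+1},v_i,v_{i+3},v_{i+2},v_{i+1},v_i,v_{i+3},v_{i+4},v_{i+5}$, where $i=2j$ and $0\le j<n$.*

*Proof.* Assign levels that increase by one along each edge, with even spine vertices at level $0$ and odd ones at level $1$. All other vertices have levels in $[2,12]$ or $[-11,-1]$. Each antecedent descends 11 levels below its starting point and rises 12 above it. So its walk starts at an even spine vertex.

Consider a factor $\tau_c$ read from a spine vertex $v$ of the corresponding parity. Its intermediate levels force the walk to stay in the path hanging from $v$ and to end at $v$. After 13 steps the walk is 11 levels away from $v$, and therefore at the far end of that path, which has length 13. Hence the path has string $Z_c$. So $\tau_c$ can be read exactly when $v$ has color $c$.

Finally, spine neighbors in $H_n$ differ in index by $\pm1$ or $\pm3$. These differences are distinct modulo 8, and only $v_{-1}$ has color 8. The colors therefore determine the walk from its starting point, and it exists in precisely the stated cases. ∎

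**Theorem 5.6.** *There are formulae $F_n$ of size $O(n)$ with $\mathsf{G3Kt}+\mathit{LabSt}(P_0)$ derivations of length $O(n)$, such that every cut-free $\mathsf{SKT}+\mathit{NestSt}(P_0)$ derivation of $F_n$ contains at least $2^n$ applications of $(\mathsf{Path})$.*

*Proof.* Put a variable $p'$ at every vertex of $G_n$. Add $\Diamond p$ at $v_{2n}$ and $\overline p$ at $v_{2n+3}$. Let $F_n$ be the interpretation of this polytree, rooted at $v_{2n}$. The labeled derivation rebuilds $G_n$ with $(\vee)$, $(\Box)$ and $(\blacksquare)$, adds $e_0,\dots,e_n$ by Lemma 5.5, and ends with $(\Diamond)$ and $(\mathsf{id})$.

Consider a cut-free display derivation of $F_n$. It has one branch, because $F_n$ contains no conjunction. Each formula occurrence other than $p$ descends from a subformula occurrence of $F_n$, and so belongs to a particular vertex of $G_n$.

Put $w(e_j)=2^j$, and let $w$ vanish on the edges of $G_n$. We equip each sequent with a graph homomorphism $h$ to $H_n$ and an integer function $\eta$ on its vertices, such that:

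- each formula occurrence other than $p$ lies at a vertex that $h$ maps to the vertex it belongs to;
- $\eta(v)-\eta(u)=w(h(u),h(v))$ for every edge $(u,v)$;
- $0\le\eta\le m$, where $m$ is the number of inferences for the start axiom below the sequent.

At the end sequent, take $\eta=0$. Under display rules, $(\mathsf c)$, $(\mathsf w)$, $(\vee)$ and $(\Diamond)$, vertices inherit their values. A vertex created by a box rule is mapped along the appropriate edge of $G_n$, and gets the $\eta$-value of its neighbor.

A $(\mathsf{Path})$ inference replaces a path from $X$ to $Y$ by an edge, and $h$ maps that path to a walk of Lemma 5.5. For a doubling axiom, the walk traverses $e_j$ forward twice and otherwise has weight zero. The new edge maps to $e_{j+1}$, so $\eta$ needs no change. For the start axiom, the walk has weight zero and the new edge maps to $e_0$. We then add $1$ to $\eta$ throughout $Y$. All three conditions are preserved.

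The $(\mathsf{id})$ inference has $p$ and $\overline p$ at one vertex, which maps to $v_{2n+3}$. This $p$ was introduced by $(\Diamond)$ along an edge that maps to $e_n$. Across that edge $\eta$ increases by $2^n$, so $m\ge2^n$. ∎

The use of $w$ is modeled on cochain arguments for lower bounds on Dehn functions (cf. [7]).

## 6 Concluding Remarks

For tree-like derivations of formulae, Theorem 4.2 supports the proposal of [6] to treat display rules as a property of sequents. In every finite calculus satisfying (L) and (S), doing so changes the minimal proof length by at most a constant factor. The same holds for any deep inference system whose rules amount, modulo display, to boundedly many proper inferences of such a calculus. By Theorem 5.2, building associativity and commutativity into sequents hides more, namely a logarithmic factor.

Our results also locate the cost of the translation for path axioms. It is exponential in the worst case, and the lower bound counts only structural inferences.

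Two questions remain. The axioms $P_0$ were designed for the lower bound, and we do not know the exact cost for familiar axioms such as transitivity. We also do not know whether a superlinear bound like that of Theorem 4.5 holds for dag-like derivations with cut.
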